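\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{URLLC Admission Control with Spare Resources: Speedup $2+\eps$ Attains the Optimum for Additive Rates and Divisible Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint admission control and scheduling for \emph{Ultra Reliable Low Latency Communications} (URLLC) has no constant-factor approximation unless $P=NP$. We ask how many spare resources remove this obstacle. A scheduler has \emph{speedup} $c$ if each of its resource blocks is $c$ times larger than those of the optimum. For divisible blocks, arbitrary additive rates and arbitrary utilities, we give a deterministic polynomial-time algorithm that collects the \emph{entire} optimal utility with speedup $2+\eps$, and a fraction $\rho$ of it with speedup $1+\rho+\eps$. Every admitted user is served in full. In the binary SNR model, two whole copies of each block suffice. In the nonconvex finite-blocklength model of Destounis and Paschos, with divisible blocks, $32$-byte packets and $99.999\%$ reliability, speedup $2.19$ suffices. We also determine the value of a small margin to first order. For divisible blocks and speedup $1+\mu$, $0<\mu\le1/5$, every ratio below $2\mu/(1+3\mu)$ is achievable, and no ratio above $2\mu$ is, unless $P=NP$. The constant $2$ is the best possible against the linear relaxation. Against the optimum itself, speedup below $e/(e-1)$ cannot suffice unless $P=NP$, and the range from there to $2$ remains open.
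\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

A URLLC packet is useful only if it is decoded within one frame with very high probability. A congested base station must therefore select some users, give each of them enough \emph{Resource Blocks} (RBs), and reject the others. Destounis and Paschos \cite{DP19} formalized this task and asked whether it can be performed efficiently. They reduced the independent set problem to it, already in a \emph{binary} Signal-to-Noise Ratio (SNR) model where user $k$ needs $d_k$ good RBs. By \cite{Zuckerman07}, their reduction excludes approximation within a factor $K^{1-\eps}$ for $K$ users, unless $P=NP$. On the positive side, they proved a ratio of $1/(1+\max_kd_k)$ for equal utilities. For the \emph{continuous} SNR model, which describes actual short-packet transmission, they proposed a heuristic.

These results hold the amount of spectrum fixed, whereas an operator has to decide how much of it to reserve for URLLC. For that decision the relevant question is: \emph{how many additional resources does an efficient scheduler need in order to match an optimal one?}

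It is not clear that a constant factor is enough. Randomized rounding of a linear relaxation serves a selected user well on average, but a user that falls slightly short yields no utility. In addition, different users value the same RB differently, so the harm that two users cause each other is not symmetric. We show that a small constant is nevertheless enough. It does not depend on the number of users, the number of RBs, the channel gains or the utilities. Our contributions are the following, with divisible RBs unless stated otherwise.
\begin{itemize}
\item For additive rates, speedup $1+\rho+\eps$ suffices to collect a fraction $\rho\in(0,1]$ of the optimal utility in polynomial time (Theorem~\ref{th:main}). At speedup $2+\eps$, no utility is lost.
\item For additive rates, every fractional admission vector of the linear relaxation is an average of user sets that are schedulable at speedup $2$ (Corollary~\ref{cor:hull}). No smaller constant has this property. For the set-packing instances behind the hardness proof of \cite{DP19}, the exact speedup needed for a fraction $\rho$ of the relaxation is $2/(2-\rho)$.
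\item At speedup $1+\mu$, the best polynomial-time ratio is $2\mu-O(\mu^2)$ as $\mu\to0$, unless $P=NP$ (Corollary~\ref{cor:margin}). Thus each of the first few percent of spare resources buys about two percent of the optimal utility in the worst case.
\item In the binary SNR model with indivisible RBs, two copies of every RB suffice to match the optimum (Corollary~\ref{cor:binary}).
\item In the continuous SNR model, the speedup $1+\rho+\eps$ is multiplied by an explicit factor, which is below $1.092$ for the 5G parameters of \cite{DP19}. The small-margin guarantee needs no such factor (Theorem~\ref{th:cont}). We also bound the cost of allocating only whole symbols or whole RBs.
\end{itemize}

\subsection{Related Work}

Finite-blocklength resource allocation and admission control have mostly been approached by numerical optimization, see e.g.\ \cite{Ghanem19,Ginige19,Cheng20}. We know of no earlier worst-case guarantee for admission control in the continuous model of \cite{DP19}. Without spare resources little can be gained even in the binary model, because it contains $d$-set packing, which is hard to approximate within a factor $\Omega(d)$ \cite{LST25}. Measuring an algorithm by the speedup it needs is classical in machine scheduling \cite{KP00} and in packet switching \cite{DaiP00}.

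If all users can be served, our problem becomes max-min allocation. A fractional solution can then be rounded with a loss of one item per user \cite{ST93,BD05}. Guarantees with duplicated items appear in \cite{FMP21}, and a constant-factor rounding for users with alternative bundles of small items appears in \cite{Li26}. Golovin \cite{Golovin05} gives a fraction $1-1/t$ of the users a fraction $1/t$ of a demand that all of them could meet together. Scheduling with outliers \cite{GKKS09,SS10} does select a profitable subset, but each job occupies a single machine. Here an admitted user may need many RBs at once.

The closest result is due to Davies, Guruswami and Ren \cite{DGR25}. Given a set family in which $m$ sets partition the universe, they find $(1-\delta)m$ sets, each of which keeps a fraction $\delta^2/800$ of its elements for itself. They also prove hardness when both fractions are close to one. Their setting corresponds to our set-packing model with equal utilities. In it we obtain all $m$ sets and a fraction $1/3$ (Corollary~\ref{cor:packing}).

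Our algorithm borrows two ideas from graph coloring. One is Lov\'asz's local search on the number of monochromatic edges \cite{Lovasz66}. The other is the use of a Perron vector to symmetrize a directed graph, as in majority colorings \cite{KS17,GKP17}. In those coloring theorems, symmetrization costs a factor of two. The new ingredient here is a rule for sharing an RB that avoids this cost and also protects users that must be served in almost every frame. Our hardness theorem is a short consequence of Feige's theorem on maximum coverage \cite{Feige98}, in the form given in \cite{EFS23}.

\section{System Model}

A frame has $R$ RBs of $n$ channel uses each. There are $K$ users, and user $k$ brings utility $w^k\ge0$ if it is satisfied. A schedule gives user $k$ an amount $x_r^k\ge0$ of RB $r$. It has \emph{speedup} $c$ if
\begin{equation}\label{eq:cap}
\sum_k x_r^k\le c,\qquad r=1,\dots,R.
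\end{equation}
In other words, every RB offers $cn$ channel uses at unchanged SNRs. The setting of \cite{DP19} has $c=1$ and $x_r^k\in\{0,1\}$. All numerical inputs are rational, and $(\cdot)^+$ denotes the positive part.

\subsection{Continuous and Binary SNR Models}

In the \emph{continuous} model, user $k$ has $L_k>0$ bits to deliver and is satisfied if
\begin{equation}\label{eq:sla}
\sum_r b_r^kx_r^k-\Big(\sum_r s_r^kx_r^k\Big)^{1/2}\ge L_k .
\end{equation}
This is the normal approximation \cite{PPV10}. For SNR $\gamma_r^k$ and reliability $\theta_k>1/2$, the coefficients used in \cite{DP19} are
\begin{equation}\label{eq:coef}
\begin{aligned}
b_r^k&=n\log_2(1+\gamma_r^k)+\tfrac12\log_2n,\\
s_r^k&=n\big(1-(1+\gamma_r^k)^{-2}\big)\,[Q^{-1}(1-\theta_k)]^2,
\end{aligned}
\end{equation}
where $Q$ is the Gaussian tail function. We take the coefficients as input and assume only that $0\le s_r^k\le\sigma b_r^k$ for some $\sigma>0$.

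In the \emph{binary} model, user $k$ has a set $\Rc_k$ of active RBs and an integer demand $d_k\ge1$. It is satisfied if $\sum_{r\in\Rc_k}x_r^k\ge d_k$. We call the case $d_k=|\Rc_k|$ the \emph{set-packing} model. The reduction in \cite{DP19} produces such instances. At speedup $1$, a satisfied user then needs all of its active RBs in full, so divisibility alone does not make the problem easier.

\subsection{Additive Rates and Formats}

We treat these models through a common one. User $k$ has a finite set $\Jc_k$ of \emph{formats}, which may be thought of as coding schemes. The sets $\Jc_k$ are disjoint, and $\Jc$ is their union. Format $j$ has rates $v_r^j\ge0$, and user $k$ is satisfied if
\[
\sum_r v_r^jx_r^k\ge1\quad\text{for some }j\in\Jc_k .
\]
The \emph{additive} model is the case of one format per user. It covers any requirement that a sum of per-RB rates reach a threshold. In particular it contains the binary model, with rate $1/d_k$ on the active RBs.

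\subsection{URLLC Admission Control with Speedup}

\begin{definition}[Feasibility at speedup $c$]
A set of users is \emph{$c$-feasible} if some schedule with speedup $c$ satisfies all of them. We write $\OPT$ for the largest total utility of a $1$-feasible set.
\end{definition}

Since RBs may be divided, $\OPT$ is at least the whole-RB optimum of \cite{DP19}. Our question can now be stated precisely.
\begin{center}
\emph{Q: for which $c$ and $\rho$ can a $c$-feasible set of utility\\ at least $\rho\cdot\OPT$ be found in polynomial time?}
\end{center}
We use the following Linear Program (LP), in which $z^j$ is the extent to which format $j$ is admitted.

\vspace{0.08in}
\noindent\underline{\emph{Relaxed Admission LP:}}
\begin{align*}
\text{maximize}\quad&\textstyle\sum_kw^k\sum_{j\in\Jc_k}z^j\\
\text{s.t.}\quad&\textstyle\sum_{j\in\Jc_k}z^j\le1 &&\forall k,\\
&\textstyle\sum_rv_r^jy_r^j\ge z^j&&\forall j,\\
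&\textstyle\sum_jy_r^j\le1&&\forall r,\\
&0\le y_r^j\le z^j&&\forall (r,j).
\end{align*}
We denote its value by $\LP$. Every $1$-feasible set gives a solution with $z^j\in\{0,1\}$, so $\LP\ge\OPT$.

\section{Complexity of Admission Control with Speedup}

We begin with two limits on the answer to Q. The first applies to every efficient algorithm.

\begin{theorem}\label{th:hard}
Fix $c\ge1$ and $\rho\in(0,1]$ with $\rho>c(1-e^{-\rho})$. Unless $P=NP$, no polynomial-time algorithm always finds a $c$-feasible set of utility at least $\rho\cdot\OPT$. This holds already in the set-packing model with unit utilities.
\end{theorem}
\begin{IEEEproof}
We use the following form of Feige's theorem \cite[Prop.~3.2]{EFS23}. Fix $0<\zeta<1/e$. Given an integer $m$ and a family of subsets of an $R$-element universe, each of size $R/m$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(i)] some $m$ sets cover the universe;
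\item[(ii)] for every $\ell\le m$, any $\ell$ sets cover at most $(1-e^{-\ell/m}+\zeta)R$ elements.
\end{itemize}
Regard the sets as users and the elements as RBs. The function $\phi(t)=t/c-(1-e^{-t})$ is convex, with $\phi(0)=0$ and $\phi(\rho)>0$. Hence $\phi(t)\ge\phi(\rho)$ for $t\ge\rho$. Choose $\zeta<\min\{\phi(\rho),1/e\}$.

In case (i) the $m$ sets are disjoint, so the algorithm returns at least $\ell=\lceil\rho m\rceil$ users. By \eqref{eq:cap}, the active sets of $\ell$ users that are $c$-feasible cover at least $\ell R/(mc)$ RBs. In case (ii) this would give $\phi(\ell/m)\le\zeta$, which is false. The number of returned users therefore separates the two cases.
\end{IEEEproof}

For $\rho=1$, the theorem excludes every $c<e/(e-1)\approx1.58$. Since $1-e^{-\rho}\le2\rho/(2+\rho)$, it also excludes every ratio
\begin{equation}\label{eq:slope}
\rho>2(c-1).
\end{equation}
The second limit is unconditional and concerns guarantees relative to the relaxation.

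\begin{proposition}\label{prop:gap}
Let $\rho\in(0,1]$ and $1\le c<2/(2-\rho)$. There is a set-packing instance with unit utilities in which every $c$-feasible set has utility less than $\rho\cdot\LP$.
\end{proposition}
\begin{IEEEproof}
We have $2-2/c<\rho$, so there are integers $2\le m<K$ with $2-2/c<\frac{m-1}{K-1}$ and $\frac mK<\rho$. Create one RB for each $m$-subset of the $K$ users, active exactly for its members. Every user demands all of its $d=\binom{K-1}{m-1}$ active RBs. Setting all $z^j$, and all $y_r^j$ on active RBs, to $1/m$ gives $\LP\ge K/m>1/\rho$. Any two users have only $d\,(2-\frac{m-1}{K-1})<2d/c$ active RBs between them. Hence a $c$-feasible set has at most one user.
\end{IEEEproof}

\section{Optimal Utility with Speedup $2+\eps$}

Our strategy is to build $q$ schedules at once, which we call frames. Format $j$ is placed in a fraction $p_j\approx\rho z^j$ of the frames, so the average utility is correct from the outset. We then move formats between frames until every frame can be scheduled. Three ingredients are needed: a rule for sharing one RB, priorities that make interference symmetric, and a local search.

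\subsection{Sharing One Resource Block}

Fix an RB and numbers $a_j,p_j,\omega_j\in[0,1]$ for $j\in\Jc$. Here $a_j$ is the nominal share of format $j$, and $\omega_j$ is the fraction of frames to which it can move. A \emph{sharing matrix} is a symmetric matrix $(g_{ij})$ with zero diagonal and $0\le g_{ij}\le\min\{a_i,a_j\}$. For $S\subseteq\Jc$ let
\begin{equation}\label{eq:F}
F(S)=\sum_{i\in S}\Big(a_i+\sum_{j\in\Jc}g_{ij}p_j-\omega_i\sum_{j\in S}g_{ij}\Big).
\end{equation}
Thus format $i$ claims its nominal share plus a bonus, and yields something to each competitor that is present. A format that cannot move yields nothing. The next lemma bounds the total claim, whichever formats are present.

\begin{lemma}\label{lem:share}
Suppose that $\sum_ja_jp_j\le\lambda\le1$. In each of the following cases one can compute in polynomial time a sharing matrix with $F(S)\le c(\lambda)$ for all $S\subseteq\Jc$.
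\begin{itemize}
\item[(a)] $\omega_j=1-p_j$ for all $j$, and $c(\lambda)=1+\lambda$.
\item[(b)] $\omega_j=1-p_j$ and $a_j\in\{0,1\}$ for all $j$, and $c(\lambda)=\frac{2}{2-\lambda}$.
\item[(c)] $\lambda\le\frac13$ and $\omega_j\ge1-\lambda$ for all $j$, and $c(\lambda)=1+\frac{\lambda}{2-3\lambda}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{Case (b).} Let $T=\{j:a_j=1\}$, $D=\sum_{j\in T}p_j\le\lambda$ and $\kappa=1/(2-D)\le1$. Set $g_{ij}=\kappa$ for distinct $i,j\in T$, and set all other entries to zero. Given $S$, write $m=|S\cap T|$ and $\pi=\sum_{j\in S\cap T}p_j\le D$. Then
\begin{align*}
F(S)&=m+\kappa(mD-\pi)-\kappa(m-\pi)(m-1)\\
&=\kappa(2-P),\qquad P:=(m-2)(m-1-\pi).
\end{align*}
For $m=0,1,2$ we have $P=2,\pi,0$ respectively, and for $m\ge3$ we have $P\ge m-2$. Hence $P\ge0$ and $F(S)\le2\kappa\le2/(2-\lambda)$.

\emph{Case (a).} For fixed $(p_j)$, expression \eqref{eq:F} is jointly linear in $(a_j)$ and $(g_{ij})$. The vector $(a_j)$ can be written in polynomial time as a convex combination of vertices of the polytope $\{a'\in[0,1]^{\Jc}:\sum_ja'_jp_j\le\lambda\}$ \cite{Schrijver86}. It therefore suffices to treat a vertex, and then to take the same combination of the sharing matrices.

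A vertex has at most one fractional coordinate. If it has none, case (b) applies, and $2/(2-\lambda)\le1+\lambda$. Otherwise let $o$ be the fractional index, and abbreviate $a=a_o$ and $p=p_o$. Define $T,D,\kappa,m,\pi,P$ and the entries within $T$ as above. Note that $D+ap\le\lambda\le1$. We will show that
\begin{equation}\label{eq:vertex}
F(S)\le2\kappa(1+ap).
\end{equation}
This implies $F(S)\le1+D+ap\le1+\lambda$, because
\[
(2-D)(1+D+ap)-2(1+ap)=D(1-D-ap)\ge0 .
\]

If $2p\ge2-D$, set all remaining entries to zero. Then $F(S)\le2\kappa+a$ and $2\kappa p\ge1$, which gives \eqref{eq:vertex}.

If $2p<2-D$, set $g_{oi}=g_{io}=\kappa a$ for $i\in T$, and set the remaining entries to zero. Now $F(S)=\kappa(2-P+E)$, where
\[
E=\begin{cases}apm,&o\notin S,\\ a\big(2+\pi-2m(1-p)\big),&o\in S.\end{cases}
\]
Indeed, when $o\in S$, the terms of $S\cap T$ change by $\kappa a(mp-m+\pi)$ in total, and the term of $o$ equals $\kappa a(2-m(1-p))$. It remains to check that $E-2ap\le P$. For $o\notin S$ this reads $ap(m-2)\le P$, which holds by the bounds on $P$. For $o\in S$ it reads
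\[
a\big(\pi-2(m-1)(1-p)\big)\le P .
\]
The left side is at most $2$ for $m=0$ and at most $\pi$ for $m=1$. For $m\ge2$ it is negative, since $\pi\le D<2(1-p)$.

\emph{Case (c).} Let $\kappa=1/(2-3\lambda)\le1$ and $g_{ij}=\kappa a_ia_j$ for $i\ne j$. Since $1+\kappa\lambda=2\kappa(1-\lambda)=c(\lambda)$,
\[
F(S)\le c(\lambda)\Big(\sum_{i\in S}a_i-\sum_{\{i,j\}\subseteq S}a_ia_j\Big),
\]
where the last sum is over unordered pairs of distinct indices. The bracket is affine in each $a_i$, so its maximum over the unit cube is attained at a $0/1$ point. At such a point it equals $m-\binom m2\le1$ for some integer $m\ge0$.
\end{IEEEproof}

\subsection{Balancing the Interference}\label{sec:balance}

Fix $\rho,\eps\in(0,1]$ and a feasible solution $(z,y)$ of the LP. We consider three settings, which correspond to the three cases of Lemma~\ref{lem:share}: (a) the additive model, (b) the set-packing model, and (c) any number of formats with $\rho\le1/4$.

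Discard the formats with $z^j=0$ and let $N=|\Jc|$. We may assume $N\ge1$. Put
\begin{equation}\label{eq:param}
\delta=\frac1{\lceil12/\eps\rceil},\qquad q=\frac N\delta,\qquad p_j=\frac{\lceil q\rho z^j\rceil}{q}.
\end{equation}
Let $\lambda=\min\{1,\rho+\delta\}$, and let $\omega_j=1-\sum_{i\in\Jc_k}p_i$ for $j\in\Jc_k$. In (a) and (b) we have $\omega_j=1-p_j\ge0$. In (c) we have $\lambda\le1/3$ and $\omega_j\ge1-\lambda$.

Set $a_r^j=y_r^j/z^j$ if $v_r^j>0$, and $a_r^j=0$ otherwise. Scale each vector $(a_r^j)_r$ down so that $\sum_rv_r^ja_r^j=1$. In (b) this forces $a_r^j\in\{0,1\}$. Every RB satisfies $\sum_ja_r^jp_j\le\rho+N/q=\rho+\delta$. If $\rho+\delta>1$, divide all $a_r^j$ by $1+\delta$ and treat setting (b) as (a); both have $c(1)=2$. In all cases,
\begin{equation}\label{eq:a}
\sum_ja_r^jp_j\le\lambda\ \ \forall r,\qquad 1-\delta\le\sum_rv_r^ja_r^j\le1\ \ \forall j .
\end{equation}

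Apply Lemma~\ref{lem:share} to each RB $r$ to obtain a matrix $(g_{ij}^r)$. Let $\alpha_{ij}=\omega_i/(\omega_i+\omega_j)$, with $\alpha_{ij}=1/2$ if the denominator is zero. Then $\alpha_{ij}+\alpha_{ji}=1$ and $\omega_i\alpha_{ji}=\omega_j\alpha_{ij}$. Define
\begin{gather*}
G_{ij}=\sum_rg_{ij}^rv_r^i,\qquad B_i=\sum_jp_jG_{ij},\\
A_{ij}=p_ip_j\,\omega_i\alpha_{ji}\,G_{ij}.
\end{gather*}
Here $B_i$ is the total value of the bonuses of format $i$. By \eqref{eq:a} and $g_{ij}^r\le a_r^i$, both $G_{ij}$ and $A_{ij}$ lie in $[0,1]$.

The matrix $G$ is not symmetric, because users value RBs differently. To correct this, let $\tau=\delta/q^2$ and define \emph{priorities} $\beta_i$ by the linear system
\begin{equation}\label{eq:beta}
\tau\beta_i+\sum_j\big(A_{ij}\beta_i-A_{ji}\beta_j\big)=1,\qquad i\in\Jc .
\end{equation}
These are the balance equations of a Markov chain with rates $A_{ij}$, damped so that the solution is polynomially bounded. Finally, define the symmetric weights and the \emph{interference}
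\[
W_{ij}=\alpha_{ij}\beta_iG_{ij}+\alpha_{ji}\beta_jG_{ji},\qquad I_i(\Mc)=\sum_{j\in\Mc}W_{ij}.
\]
Note that $W_{ii}=0$.

\begin{lemma}\label{lem:beta}
System \eqref{eq:beta} has a unique solution. It satisfies $\beta_i\ge1/N$ and $\sum_i\beta_i=N/\tau$. Moreover, whenever $\omega_i>0$,
\begin{equation}\label{eq:avg}
\sum_jp_jW_{ij}\le\beta_i(B_i+\delta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The matrix of the system has nonpositive off-diagonal entries, diagonal entries at most $N$, and column sums equal to $\tau$. It thus equals $N(\mathrm{Id}-C)$, where $C$ is nonnegative and has column sums $1-\tau/N<1$. Its inverse exists and is nonnegative, so $\beta\ge0$. Equation $i$ now gives $N\beta_i\ge1$, and adding all equations gives $\tau\sum_i\beta_i=N$.

Write $W_{ij}=\beta_iG_{ij}+\alpha_{ji}(\beta_jG_{ji}-\beta_iG_{ij})$, multiply by $p_i\omega_ip_j$, and sum over $j$. Using $\omega_i\alpha_{ji}=\omega_j\alpha_{ij}$, we get
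\begin{align*}
p_i\omega_i\Big(\sum_jp_jW_{ij}-\beta_iB_i\Big)&=\sum_j(A_{ji}\beta_j-A_{ij}\beta_i)\\
&=\tau\beta_i-1 .
\end{align*}
Both $p_i$ and $\omega_i$ are positive multiples of $1/q$, so \eqref{eq:avg} follows.
\end{IEEEproof}

We say that format $i\in\Mc$ is \emph{content} in the set $\Mc\subseteq\Jc$ if
\begin{equation}\label{eq:content}
\omega_iI_i(\Mc)\le\beta_i(B_i+2\delta).
\end{equation}
This condition involves only sums over all RBs. Still, it yields a schedule that respects the capacity of every RB.

\begin{lemma}\label{lem:schedule}
Let $\Mc$ contain at most one format of each user, and let every $i\in\Mc$ be content in $\Mc$. Then a schedule with speedup $c(\lambda)/(1-3\delta)$ that satisfies the users of $\Mc$ can be computed in polynomial time.
\end{lemma}
\begin{IEEEproof}
Let $t_r^i=\beta_iv_r^i$. For $i\in\Mc$, put $\xi_r^i=0$ if $v_r^i=0$, and otherwise
\[
\xi_r^i=a_r^i+\sum_{j\in\Jc}g_{ij}^rp_j-\frac{\omega_i}{t_r^i}\sum_{j\in\Mc}g_{ij}^r\big(\alpha_{ij}t_r^i+\alpha_{ji}t_r^j\big).
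\]
The user of format $i$ receives $(\xi_r^i)^+/(1-3\delta)$ of RB $r$.

\emph{Demands.} If $v_r^i=0$, then $a_r^i=0$ and all $g_{ij}^r$ vanish. Therefore, by \eqref{eq:a} and \eqref{eq:content},
\[
\sum_rv_r^i\xi_r^i=\sum_rv_r^ia_r^i+B_i-\frac{\omega_i}{\beta_i}I_i(\Mc)\ge1-3\delta .
\]
Taking positive parts can only increase this sum.

\emph{Capacities.} Fix $r$ and let $S=\{i\in\Mc:\xi_r^i>0\}$. In $\sum_{i\in S}\xi_r^i$, omit the subtracted terms with $j\notin S$, which can only increase the sum. The amount subtracted for a pair $\{i,j\}\subseteq S$ is
\[
g_{ij}^r(\omega_i+\omega_j)\big(\alpha_{ij}t_r^i+\alpha_{ji}t_r^j\big)\Big(\frac{\alpha_{ij}}{t_r^i}+\frac{\alpha_{ji}}{t_r^j}\Big).
\]
By the Cauchy--Schwarz inequality this is at least $g_{ij}^r(\omega_i+\omega_j)$, which is the amount subtracted for the same pair in \eqref{eq:F}. Hence $\sum_{i\in S}\xi_r^i\le F(S)\le c(\lambda)$.
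\end{IEEEproof}

The last step explains why symmetrization costs nothing: unequal values $t_r^i$ and $t_r^j$ only increase the total amount that the pair gives up.

\subsection{The Admission Algorithm}

Algorithm~\ref{alg:main} moves formats between frames until all of them are content.

\begin{algorithm}
\caption{Admission by frame balancing}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} an LP solution $(z,y)$ and $\rho,\eps\in(0,1]$.
\STATE Compute $q$, $p$, $\omega$, $g$, $\beta$ and $W$ as in Section~\ref{sec:balance}.
\STATE Create frames $\Mc_1,\dots,\Mc_q$. Place each format $j$ in $qp_j$ of them, with at most one format per user in each frame.
\WHILE{some $i\in\Mc_\ell$ is not content in $\Mc_\ell$}
\STATE Among the frames that contain no format of the user of $i$, find $\Mc_{\ell'}$ with the least $I_i(\Mc_{\ell'})$.
\STATE Move $i$ from $\Mc_\ell$ to $\Mc_{\ell'}$.
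\ENDWHILE
\STATE \textbf{Return:} the $q$ schedules given by Lemma~\ref{lem:schedule}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let RBs be divisible, let $\rho,\eps\in(0,1]$, and put
\[
c(\rho)=\begin{cases}
1+\rho&\text{in the additive model},\\[2pt]
\frac2{2-\rho}&\text{in the set-packing model},\\[2pt]
1+\frac\rho{2-3\rho}&\text{for arbitrary formats, if }\rho\le\frac14 .
\end{cases}
\]
Given a feasible LP solution $(z,y)$, Algorithm~\ref{alg:main} runs in deterministic time polynomial in the input size and $1/\eps$. It returns $q$ schedules with speedup $c(\rho)+\eps$, and each user $k$ is satisfied in at least $q\rho\sum_{j\in\Jc_k}z^j$ of them. If $(z,y)$ is optimal, the best of these schedules has utility at least $\rho\cdot\LP\ge\rho\cdot\OPT$.
\end{theorem}
\begin{IEEEproof}
The initial placement exists because $\omega_j\ge0$ for all $j$. Moves preserve the number $qp_j\ge q\rho z^j$ of frames that contain $j$.

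Suppose that $i$ is not content in $\Mc_\ell$. Then $\omega_i>0$, and exactly $q\omega_i$ frames contain no format of its user. The values of $I_i$ on all $q$ frames are nonnegative and add up to $q\sum_jp_jW_{ij}$. By \eqref{eq:avg}, the chosen frame therefore satisfies
\[
\omega_iI_i(\Mc_{\ell'})\le\beta_i(B_i+\delta).
\]
Consider the potential $\Phi=\sum_\ell\sum_{\{i,j\}\subseteq\Mc_\ell}W_{ij}\ge0$. Since $W$ is symmetric, the move lowers $\Phi$ by
\[
I_i(\Mc_\ell)-I_i(\Mc_{\ell'})>\delta\beta_i/\omega_i\ge\delta/N .
\]
As $W_{ij}\le\beta_i+\beta_j$, we always have $\Phi\le qN\sum_i\beta_i=qN^2/\tau$. The loop thus ends after at most $qN^3/(\tau\delta)=N^6/\delta^5$ moves. The matrix $W$ is computed once, by rational operations of polynomial bit complexity.

At termination, Lemma~\ref{lem:schedule} applies to every frame. Each of the three functions $c$ has derivative at most $2$ on its range in Lemma~\ref{lem:share}, so $c(\lambda)\le c(\rho)+2\delta$. Since $c(\rho)\le2$ and $\delta\le\eps/12$,
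\[
\frac{c(\rho)+2\delta}{1-3\delta}\le c(\rho)+\eps .
\]
The statement on utility follows by averaging over the frames.
\end{IEEEproof}

If only existence is required, $\eps$ can be removed.

\begin{corollary}\label{cor:hull}
In the additive and set-packing models, for every feasible LP solution $(z,y)$, the vector $\rho z$ is a convex combination of indicator vectors of $c(\rho)$-feasible sets. The value $c(\rho)$ is the smallest possible for every $\rho$ in the set-packing model, and for $\rho=1$ in the additive model.
\end{corollary}
\begin{IEEEproof}
If a set of users is feasible at some speedup, its least speedup is the value of a linear program and is attained. There are finitely many sets, so for small $\eps$ every $(c(\rho)+\eps)$-feasible set is $c(\rho)$-feasible. Theorem~\ref{th:main} then gives a convex combination that dominates $\rho z$. Deleting users preserves feasibility, so equality can be reached. Optimality follows from Proposition~\ref{prop:gap}.
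\end{IEEEproof}

Theorem~\ref{th:main} also bears on long-term delivery rates, as studied in \cite{DPAK18}. Consider the additive model with a static channel. Any vector of service frequencies that some policy achieves at speedup $1$ is the $z$-part of an LP solution. Cycling through the $q$ schedules obtained for $\rho=1$ meets all these frequencies at once, with speedup $2+\eps$.

For small margins, the algorithm matches Theorem~\ref{th:hard} to first order.

\begin{corollary}\label{cor:margin}
Fix $0<\mu\le1/5$, and consider speedup $1+\mu$ with divisible RBs, in the additive model or with arbitrary formats. Every fixed ratio $\rho<2\mu/(1+3\mu)$ is achievable in polynomial time. Unless $P=NP$, no ratio $\rho>2\mu$ is.
\end{corollary}
\begin{IEEEproof}
If $\rho<2\mu/(1+3\mu)$, then $\rho<1/4$ and $\rho/(2-3\rho)<\mu$, so the third case of Theorem~\ref{th:main} applies. The second claim is \eqref{eq:slope}.
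\end{IEEEproof}

\section{Admission Control in Binary SNR}

In the binary model we need neither divisible RBs nor the slack $\eps$.

\begin{corollary}\label{cor:binary}
In the binary model, let every RB be available in two indivisible copies, both of which may go to the same user. Then a schedule with utility at least $\OPT$ can be found in polynomial time, for arbitrary demands and utilities.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:main} with $\rho=1$ and $\eps=1/(R+1)$, and take the best frame. For any subset $T$ of its users, write $\Rc(T)=\bigcup_{k\in T}\Rc_k$. Then
\[
\sum_{k\in T}d_k\le(2+\eps)|\Rc(T)|<2|\Rc(T)|+1 .
\]
The demands are integers, so
\begin{equation}\label{eq:hall}
\sum_{k\in T}d_k\le2|\Rc(T)| .
\end{equation}
This is Hall's condition for assigning $d_k$ copies of active RBs to each user $k$, and bipartite matching finds the assignment.
\end{IEEEproof}

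One copy leaves the problem inapproximable, so two is the least possible number unless $P=NP$. The same argument strengthens the set packing algorithm of \cite{DGR25}.

\begin{corollary}\label{cor:packing}
Given a family of nonempty sets that contains $m$ pairwise disjoint ones, one can find in polynomial time $m$ members $S$ and pairwise disjoint subsets of them, of sizes $\max\{1,\lfloor|S|/2\rfloor\}\ge|S|/3$.
\end{corollary}
\begin{IEEEproof}
While the family has a singleton, select it and delete all sets that contain its element. Each such step lowers the maximum size of a packing by at most one. Apply Corollary~\ref{cor:binary} to the remaining sets, with unit utilities and $d_k=|\Rc_k|$. By \eqref{eq:hall}, the selected sets satisfy Hall's condition for the demands $\lfloor d_k/2\rfloor$ with one copy of each element.
\end{IEEEproof}

\section{Admission Control in Continuous SNR}

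As observed in \cite{DP19}, the allocations that satisfy \eqref{eq:sla} need not form a convex set. We replace the square root by its tangents and treat each tangent as a format.

Choose rational numbers $U_k>0$ with $U_k^2\ge\sigma(L_k+U_k)$. For an integer $f\ge1$, put
\[
\chi=\max_k\frac{U_k}{L_k},\qquad\eta_f=1+\frac\chi{4f}.
\]
Omitting the user index, we give each user the $f$ formats
\begin{equation}\label{eq:formats}
v_r^j=\frac{\big(b_r-s_r/(2t_j)\big)^+}{L+t_j/2},\qquad t_j=\frac{(2j-1)U}{2f},
\end{equation}
for $j=1,\dots,f$.

\begin{lemma}\label{lem:formats}
Let $(x_r)$ be an allocation to one user.
\begin{itemize}
\item[(i)] If $\sum_rv_r^jx_r\ge1$, then \eqref{eq:sla} holds after the RBs with $v_r^j=0$ are released.
\item[(ii)] If \eqref{eq:sla} holds, then $\sum_rv_r^jx_r\ge1/\eta_f$ for some $j$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
With $u=(\sum_rs_rx_r)^{1/2}$, we have for every $t>0$
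\begin{equation}\label{eq:tangent}
\sum_r\Big(b_r-\frac{s_r}{2t}\Big)x_r-\frac t2=\sum_rb_rx_r-u-\frac{(u-t)^2}{2t}.
\end{equation}
In (i), after the release, the left side with $t=t_j$ is at least $L$. This implies \eqref{eq:sla}.

In (ii), scale $(x_r)$ down until \eqref{eq:sla} is tight. It suffices to prove the claim for the scaled allocation. Now $u^2\le\sigma\sum_rb_rx_r=\sigma(L+u)$, so $u\le U$. Some $j$ therefore has $|u-t_j|\le t_1\le t_j$, and \eqref{eq:tangent} gives
\[
\sum_rv_r^jx_r\ge1-\frac{(u-t_j)^2}{t_j(2L+t_j)}\ge\frac{2L}{2L+t_1}\ge\frac1{\eta_f}.
\]
\end{IEEEproof}

\begin{theorem}\label{th:cont}
Consider the continuous model with divisible RBs, and let $\rho,\eps\in(0,1]$. A schedule with utility at least $\rho\cdot\OPT$ can be found
\begin{itemize}
\item[(i)] with speedup $\eta_1(1+\rho+\eps)$, in time polynomial in the input size and $1/\eps$;
\item[(ii)] if $\rho\le1/4$, with speedup $1+\frac\rho{2-3\rho}+\eps$, in time polynomial in the input size, $\chi$ and $1/\eps$.
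\end{itemize}
\end{theorem}
\begin{IEEEproof}
Use the formats with rates $\eta_fv_r^j$. By Lemma~\ref{lem:formats}(ii), their LP has value at least the optimum of the continuous model. Apply Theorem~\ref{th:main}, multiply the best schedule by $\eta_f$, and invoke Lemma~\ref{lem:formats}(i).

For (i) take $f=1$, so that the model is additive. For (ii) take $f=\lceil\chi/\eps\rceil$ and run the algorithm with accuracy $\eps/2$. Since $c(\rho)\le6/5$, the speedup is at most $(1+\eps/4)(c(\rho)+\eps/2)\le c(\rho)+\eps$.
\end{IEEEproof}

Let us evaluate the constant for $L_k=256$ bits and $\theta_k=0.99999$. Since $1-(1+\gamma)^{-2}\le2\ln(1+\gamma)$, the coefficients \eqref{eq:coef} satisfy
\[
s_r^k\le2\ln2\,[Q^{-1}(10^{-5})]^2\,b_r^k\le25.22\,b_r^k
\]
at every SNR. We may thus take $U_k=94$, which gives $\eta_1<1.092$. \emph{Speedup $2.19$ therefore suffices to collect the full optimal utility, for every channel realization.}\footnote{The dispersion is often written with an additional factor $(\log_2e)^2$. With that convention one may take $\sigma=52.5$ and $U_k=146$, and speedup $2.29$ suffices.}

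A real RB can be divided only into finitely many parts. Our last result accounts for this, with the whole-RB optimum of \cite{DP19} as the benchmark. Call $1/h$ of an RB a \emph{unit}, where $h\ge1$ is an integer.

\begin{proposition}\label{prop:units}
Let $\eta=1$ in the additive model and $\eta=\eta_1$ in the continuous model, and let $\eps\in(0,1]$. In time polynomial in the input size and $1/\eps$, one can find a schedule that assigns only whole units, uses at most
\[
H=\lceil(2+\eps)(\eta h+1)\rceil
\]
units per RB, and collects at least the utility of the best schedule with whole RBs and speedup $1$.
\end{proposition}
\begin{IEEEproof}
Let $v_r^k$ be the additive rates, or the rates \eqref{eq:formats} with $f=1$. Put $\bar v_r^k=\min\{1,\eta v_r^k\}$. A user that is satisfied with whole RBs has $\sum_r\bar v_r^kx_r^k\ge1$. Apply Theorem~\ref{th:main} to the rates $\bar v$ with $\rho=1$, and multiply the best schedule by $\eta h+1$. This gives fractional numbers of units $X_r^k$ with $\sum_kX_r^k\le H$, and with $\sum_r\bar v_r^kX_r^k\ge\eta h+1$ for each admitted user.

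We round as in \cite{ST93}. For each user, sort the RBs by nonincreasing $\bar v_r^k$. We seek nonnegative integers $\hat X_r^k$ with $\sum_k\hat X_r^k\le H$, such that every prefix sum of $\hat X^k$ is at least the floor of the same prefix sum of $X^k$. These constraints form two laminar families, so their matrix is totally unimodular \cite{Schrijver86}. Since $X$ is a fractional solution, an integral one can be found in polynomial time.

Summation by parts shows that each user loses at most $\max_r\bar v_r^k\le1$. Hence $\sum_r\bar v_r^k\hat X_r^k\ge\eta h$, and so $\sum_rv_r^k\hat X_r^k/h\ge1$. In the continuous model we finish with Lemma~\ref{lem:formats}(i).
\end{IEEEproof}

For the 5G parameters above, with RBs of $7$ symbols and $12$ subcarriers, it suffices to have $186$ channel uses in place of $84$, or $18$ symbols in place of $7$, or $5$ whole copies of each RB.

\section{Conclusion}

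A constant factor of spare resources removes the inapproximability of URLLC admission control. With additive rates and divisible RBs, speedup $2+\eps$ recovers the entire optimal utility in polynomial time, and $2$ is the exact constant for the linear relaxation. A small margin $\mu$ is worth a fraction $2\mu$ of the optimum to first order, unless $P=NP$. Short-packet coding changes the constant only slightly at 5G parameters.

Two questions remain. First, we have not determined the least speedup at which a polynomial-time algorithm can match the optimum in the additive model. If $P\ne NP$, its infimum lies between $e/(e-1)$ and $2$, and by Proposition~\ref{prop:gap} an improvement on $2$ needs a tighter bound on $\OPT$ than our LP. Second, our running time bound is a polynomial of high degree. Whether the same guarantees can be reached within the time budget of a frame is open.

\end{document}
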